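# The Limits of Polynomial-Time Estimation With a Gaussian Model Matrix of Unequal Variances

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic $K$-vector from $N$ measurements taken through a Gaussian model matrix with independent elements. For equal variances, Wiesel, Eldar, and Beck reduced maximum likelihood (ML) estimation to a line search. We ask what can be achieved when the known variances differ by a factor of at most $1+\delta\le2$. If $N/K$ exceeds a constant, ML has Kullback–Leibler loss $O(K)$. Under the randomized gap exponential time hypothesis, and for $K\gg\log N$, we determine the best worst-case loss of polynomial-time estimators in two regimes. It is of order $\kappa^2K$ when the mean matrix has condition number at most $\kappa$, where $\kappa\ge2$ and $N\delta^2\ge\kappa^2K^2$. With unrestricted conditioning and $N\delta^2\ge K\log N$, it is of order $N\delta^2/\log N$, only a logarithmic factor better than ignoring the differences in variance. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every polynomial-time estimator also has instances on which its mean squared error is nearly that of the zero estimate, while that of ML tends to zero. The lower bounds are worst case over the parameters, but the measurements are drawn from the model.**

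***Index Terms*—Computational lower bounds, linear models, maximum likelihood (ML) estimation, random model matrix, semidefinite relaxation.**

## I. Introduction

Many estimation problems take the form $\mathbf y=\mathbf G\mathbf x+\mathbf w$, where $\mathbf x$ is deterministic, $\mathbf w$ is Gaussian noise, and only the statistics of $\mathbf G$ are known. When $\mathbf G$ is Gaussian, both the mean and the covariance of $\mathbf y$ depend on $\mathbf x$, and the maximum likelihood (ML) problem is nonconvex.

Wiesel, Eldar, and Beck [1] solved this problem by a unimodal line search when the elements of $\mathbf G$ are independent with a common variance. They noted that independent rows with a common covariance can be treated in the same way, and left the general case open. Further algorithms and a Cramér–Rao bound appear in [2], and a convex reformulation of the equal-variance problem appears in [3]. Structured perturbations are studied in [4], where certain special structures are solved globally. These works leave open whether a fast estimator, ML or otherwise, can match the accuracy of ML once the variances differ.

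In this letter, we show under standard complexity assumptions that none can, even if the variances take only two nearly equal values. The obstruction concerns data generated by the model, and it applies to every polynomial-time estimator. We also give two algorithms that meet the lower bound up to constants, one for large samples and one for ill-conditioned problems.

Section II states the results and the algorithms, and Section III relates them to earlier work. Section IV constructs the hard example, and Section V concludes. The remaining proofs are in the Appendix.

Matrices and vectors are set in boldface. We write $\circ$ for the elementwise product, $\mathbf 1$ for the all-ones vector, $\mathcal R(\cdot)$ for the range, and $\|\cdot\|$ for the Euclidean or spectral norm. The function $\operatorname{sgn}$ acts elementwise, with $\operatorname{sgn}0=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

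## II. Estimation With Unequal Variances

Consider the model

$$\mathbf y=\mathbf G\mathbf x+\mathbf w,\qquad G_{ij}\sim\mathcal N\big(H_{ij},\sigma_h^2(1+\delta B_{ij})\big),\qquad w_i\sim\mathcal N(0,\sigma_w^2)\tag{1}$$

in which all the random elements are independent. The matrices $\mathbf H\in\mathbb R^{N\times K}$ and $\mathbf B\in[0,1]^{N\times K}$ and the number $\delta\in[0,1]$ are known. The model of [1] is the case $\delta=0$. By rescaling, we take $\sigma_h=\sigma_w=1$. The law of $\mathbf y$ is then $P_{\mathbf x}=\mathcal N(\mathbf H\mathbf x,\operatorname{diag}\mathbf u(\mathbf x))$, where

$$\mathbf u(\mathbf z)=(1+\|\mathbf z\|^2)\mathbf 1+\delta\mathbf B(\mathbf z\circ\mathbf z).\tag{2}$$

Put $\mathbf u=\mathbf u(\mathbf x)$ and $\tau=1+\|\mathbf x\|^2$, so that $\tau\le u_i\le2\tau$.

Our main measure of error is the Kullback–Leibler loss $D(\mathbf z)=\mathrm{KL}(P_{\mathbf x}\|P_{\mathbf z})$. This is the expected log-likelihood lost on fresh data by using the estimate $\mathbf z$ in place of $\mathbf x$. With $\varphi(\rho)=\rho-1-\log\rho$,

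$$D(\mathbf z)=\frac12\sum_{i=1}^N\left[\frac{(\mathbf H\mathbf x-\mathbf H\mathbf z)_i^2}{u_i(\mathbf z)}+\varphi\!\left(\frac{u_i}{u_i(\mathbf z)}\right)\right].\tag{3}$$

An estimator may be randomized. It receives rational $\mathbf H$, $\mathbf B$, and $\delta$, reads as many digits of $\mathbf y$ as its running time permits, and outputs a vector in $\mathbb R^K$.

*Theorem 1:* There are absolute constants $C_0\ge4$ and $C$ such that, for $N\ge C_0K$ and all $\mathbf H,\mathbf B,\delta,\mathbf x$, each of the following holds with probability at least $0.9$.

(a) The ML estimator has $D\le CK$.

(b) The line-search estimator of [1], run as if $\delta=0$, has $D\le C(K+N\delta^2)$.

(c) For any integer $k\ge1$, Algorithm 1 below has $D\le C(K+N\delta^2/k)$. Its running time is $2^{O(k)}$ times a polynomial in the input length.

(d) If $\mathbf H$ has full column rank and condition number at most $\kappa$, the polynomial-time Algorithm 2 below has $D\le C\kappa^2K$.

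*Proof:* See Appendices A and B. □

The lower bounds start from the following problem, which we call Gap-3SAT. The input is a 3-CNF formula with $q$ clauses in which each variable occurs at most $d_0$ times. The task is to distinguish satisfiable formulas from those for which every assignment violates at least $\gamma q$ clauses. For suitable constants $d_0$ and $\gamma>0$, this is NP-hard [5], [6].

The randomized gap exponential time hypothesis (Gap-ETH) [7], [8] asserts that, for some constants $d_0,\gamma,c_0>0$, no randomized algorithm solves this problem in time $2^{c_0q}$. The bound on occurrences is obtained from the usual formulation by the linear-size reduction of [6].

Let the integers $K,k$ and the rationals $\delta\in(0,1]$, $\kappa\ge2$ be functions of $N$, computable in time polynomial in $N$. We say that an estimator *loses* $L$ if, for infinitely many $N$, there is an instance of bit length polynomial in $N$ such that:

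- $\mathbf H$ has full column rank and condition number at most $\kappa$;
- $\mathbf B\in\{0,1\}^{N\times K}$ and $\mathbf x\in\{0,\pm1\}^K$;
- the estimator has $D\ge L$ with probability at least $0.9$ when $\mathbf y\sim P_{\mathbf x}$.

*Theorem 2:* Suppose that $k\le K\le N/4$ and $k(N+1)\le2k(N)$ for all large $N$.

(a) Under Gap-ETH, there are constants $c,C>0$ such that, if $k\ge C\log N$, every estimator running in time $2^{ck}$ on these instances loses

$$c\min\{\kappa^2k,\;N\delta^2/k\}.\tag{4}$$

Here $C$ may depend on the degree of the polynomial bounding the time needed to compute the parameters.

(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $k=\lceil N^\beta\rceil$ for a fixed $\beta>0$, every polynomial-time estimator loses $c\min\{\kappa^2,N\delta^2/k\}$.

*Proof:* See Appendix C. □

The two theorems meet in the following regimes.

*Corollary 1:* Assume Gap-ETH, $N\ge C_0K$, $K/\log N\to\infty$, and $K(N+1)\le2K(N)$. Consider guarantees that hold with probability $0.9$ on every instance with condition number at most $\kappa$.

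(i) If $N\delta^2\ge\kappa^2K^2$, then loss $O(\kappa^2K)$ is achievable in polynomial time, and $o(\kappa^2K)$ is not.

(ii) If $N\delta^2\ge K\log N$ and $\kappa\ge\delta\sqrt N/\log N$, then loss $O(N\delta^2/\log N)$ is achievable in polynomial time, and $o(N\delta^2/\log N)$ is not.

*Proof:* For (i), use Theorem 1(d), and Theorem 2(a) with $k=K$. For (ii), use Theorem 1(c) with $k=\lceil\log_2N\rceil$. Then use Theorem 2(a) with $k$ equal to a sufficiently large multiple of $\lceil\log_2 N\rceil$, depending on the estimator's running time. □

For example, let $\delta=0.01$ and $N=K^{10}$, with unrestricted conditioning. ML has loss $O(N^{0.1})$, whereas the polynomial-time limit is of order $N/\log N$. There is also a separation in mean squared error (MSE), the criterion used in the simulations of [1].

*Theorem 3:* Fix $\varepsilon\in(0,1)$ and a rational $\beta\in(0,1/2]$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every polynomial-time estimator $\widehat{\mathbf x}$ and infinitely many $N$, there is an instance with $\delta\le N^{\beta-1/2}$, binary $\mathbf B$, $\mathbf H$ of full column rank, and $\mathbf x\in\{\pm1\}^K$, such that

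$$E\|\widehat{\mathbf x}-\mathbf x\|^2\ge(1-\varepsilon)\|\mathbf x\|^2,\qquad E\|\widehat{\mathbf x}_{\rm ML}-\mathbf x\|^2\le N^{-\beta}.\tag{5}$$

*Proof:* See Appendix D. □

We now describe the algorithms. Both begin by estimating the mean and the variances of $\mathbf y$ separately. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal R(\mathbf H)$, and let $\boldsymbol\Pi_{\mathcal S}$ be the one onto $\mathcal S=\mathcal R([\mathbf 1,\mathbf B])$. Set

$$\widehat{\boldsymbol\mu}=\boldsymbol\Pi\mathbf y,\qquad\mathbf e=\mathbf y-\widehat{\boldsymbol\mu},\qquad\widehat{\mathbf u}=\boldsymbol\Pi_{\mathcal S}(\mathbf e\circ\mathbf e),\qquad\theta=2\|\mathbf e\|^2/N.\tag{6}$$

These estimates are accurate. The difficulty is to find a single parameter vector that explains both $\widehat{\boldsymbol\mu}$ and $\widehat{\mathbf u}$.

For a pair $(\mathbf m,\mathbf X)$, write $\boldsymbol\Gamma=\mathbf X-\mathbf m\mathbf m^T$ and $\mathbf u[\mathbf X]=(1+\operatorname{tr}\mathbf X)\mathbf 1+\delta\mathbf B\operatorname{diag}(\mathbf X)$. Define

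$$\Psi(\mathbf m,\mathbf X)=\frac{\|\mathbf H\mathbf m-\widehat{\boldsymbol\mu}\|^2+\operatorname{tr}(\mathbf H\boldsymbol\Gamma\mathbf H^T)}{\theta}+\frac{\|\mathbf u[\mathbf X]-\widehat{\mathbf u}\|^2}{\theta^2}.\tag{7}$$

The first numerator is affine in $(\mathbf m,\mathbf X)$, so the set

$$\mathcal C=\{(\mathbf m,\mathbf X):\ \boldsymbol\Gamma\succeq0,\ \operatorname{tr}\mathbf X\le\theta,\ \Psi\le10^4K\}$$

is convex and compact. For fixed $\mathbf a$, the matrix $\mathbf C_{\mathbf a}=\boldsymbol\Gamma+(\mathbf m-\mathbf a)(\mathbf m-\mathbf a)^T$ is also affine in $(\mathbf m,\mathbf X)$.

*Algorithm 1:* A trial starts from $\mathbf a=\mathbf 0$ and repeats the following steps at most $20k$ times.

1. Solve the semidefinite saddle-point problem
$$\min_{(\mathbf m,\mathbf X)\in\mathcal C}\ \max_{\mathbf W\succeq0,\ \operatorname{tr}\mathbf W=1}\operatorname{tr}(\mathbf W\mathbf C_{\mathbf a})$$
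to duality gap at most $\theta/k$, obtaining $(\mathbf m,\mathbf X)$ and $\mathbf W$.
2. If $\|\mathbf C_{\mathbf a}\|>2\theta/k$, draw $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf W)$ and add $\sqrt{\theta/k}\,\boldsymbol\zeta/20$ to $\mathbf a$.
3. Otherwise, let $(\lambda_j,\mathbf q_j)$ be orthonormal eigenpairs of $\boldsymbol\Gamma$, and draw $\boldsymbol\xi=\sum_j\pm\sqrt{\lambda_j}\,\mathbf q_j$ with independent uniform signs. Choose $\omega\in[-1,1]$ so that $\mathbf z=\mathbf m+\omega\boldsymbol\xi$ has $\|\mathbf z\|^2=\operatorname{tr}\mathbf X$. End the trial with candidate $\mathbf z$.

Run $10^{20k+1}$ trials, and return the candidate with the smallest $\Psi(\mathbf z,\mathbf z\mathbf z^T)$.

*Algorithm 2:* Let $\mathbf a$ be the least squares estimate. Solve the convex program

$$\min_{\mathbf p\ge\mathbf 0}\sum_j(\sqrt{p_j}-|a_j|)^2\quad\text{s.t.}\quad\|\mathbf u[\operatorname{diag}\mathbf p]-\widehat{\mathbf u}\|^2\le10^4K\theta^2\tag{8}$$

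and return $z_j=\operatorname{sgn}(a_j)\sqrt{p_j}$.

Either algorithm returns zero if it finds no candidate. The constants have not been optimized, and Algorithm 1 serves mainly to show that the lower bound is sharp.

## III. Comparison to Similar Problems

### A. Comparison to the Equal-Variance Estimator

The term $N\delta^2$ in Theorem 1(b) is unavoidable for every estimator that ignores $\mathbf B$. To see this, take $K\ge2$ and $\mathbf H=0.01[\mathbf I,\mathbf 0]^T$. Let the first two columns of $\mathbf B$ be the indicators of the two halves of the rows, let the other columns vanish, and let $\mathbf x$ be the first coordinate vector. Form a second instance by exchanging these two columns and the first two entries of $\mathbf x$.

The two laws are within $0.01$ in total variation. In both, the variance on the first half exceeds that on the second by $\delta$. For any output $\mathbf z$, the corresponding difference in $\mathbf u(\mathbf z)$ is nonpositive in at least one of the instances. Lemma 1 below therefore gives $D\ge cN\delta^2$ with probability at least $0.49$ in one of them. In the regime of Corollary 1(ii), the worst-case loss of the line search can thus be improved in polynomial time by a factor of order $\log N$, and by no more.

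The divergence from $P_{\mathbf x}$ to its equal-variance counterpart is at most $N\delta^2/4$. The two models are therefore statistically indistinguishable when $\delta=o(N^{-1/2})$. Theorem 3 applies at every larger exponent of $N$.

### B. Comparison to Other Lower Bounds and Relaxations

The closest lower bound that we know is that of Zhang, Wainwright, and Jordan [9]. They used worst-case complexity assumptions and ill-conditioned designs to separate polynomial-time from optimal prediction in sparse regression. We follow their general strategy of embedding a hard problem in the design. Here $\mathbf x$ is unconstrained, and the combinatorial structure is created by the variances. The NP-hardness of recovering missing signs from magnitudes is familiar from phase retrieval [10].

Algorithm 1 draws on the idea of modifying a relaxed solution until its covariance is small enough to round, as in [11], [12]. It uses a random walk in place of a hierarchy of relaxations, so the exponent of $K$ in its running time does not grow with $k$. The choice of $\omega$ is a version of the quadratic-root device in [13].

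## IV. A Hard Example

It is convenient to replace the loss by

$$\Delta(\mathbf z)^2=\frac{\|\mathbf H(\mathbf z-\mathbf x)\|^2}{\tau}+\frac{\|\mathbf u(\mathbf z)-\mathbf u\|^2}{\tau^2}.\tag{9}$$

*Lemma 1:* For every $\mathbf z$, $D(\mathbf z)\ge c\min\{N,\Delta(\mathbf z)^2\}$. If $1+\|\mathbf z\|^2\ge\tau/4$, then $D(\mathbf z)\le2\Delta(\mathbf z)^2$.

*Proof:* See Appendix A. □

Let $\mathbf A\mathbf s=\mathbf b$ be an integer system with $n$ unknowns and at most $n$ equations, where $n$ is a power of two and $n\le K\le N/4$. Let $\mathbf F$ be the Sylvester–Hadamard matrix of order $n$. Given $\lambda,\eta>0$, form $\mathbf H$ and $\mathbf B$ from the following blocks of rows:

- one block with $\mathbf H$-part $[\lambda\mathbf A,\mathbf 0]$ and zero $\mathbf B$-part;
- one block with $\mathbf H$-part $\eta\mathbf I_K$ and zero $\mathbf B$-part;
- $r=\lfloor(N-n-K)/(2n)\rfloor\ge N/(8n)$ copies of each of the two blocks with zero $\mathbf H$-part and $\mathbf B$-part $[(\mathbf 1\mathbf 1^T\pm\mathbf F)/2,\mathbf 0]$.

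All remaining rows are zero. Let $P_0$ be the Gaussian law with independent coordinates, mean $\lambda\mathbf b$ on the first block and zero elsewhere, and variances $\mathbf u((\mathbf 1_n,\mathbf 0))$. This law can be sampled without solving the system.

*Lemma 2:* Suppose that $\mathbf s\in\{\pm1\}^n$ solves the system, and let $\mathbf x=(\mathbf s,\mathbf 0)$. For every event $\mathcal E$,

$$|P_{\mathbf x}(\mathcal E)-P_0(\mathcal E)|\le\eta/2,\qquad P_0(\mathcal E)\ge e^{-\eta^2}P_{\mathbf x}(\mathcal E)^2.\tag{10}$$

For every $\mathbf z$, with first $n$ coordinates $\bar{\mathbf z}$,

$$\Delta(\mathbf z)^2\ge\min\left\{\frac{\lambda^2}{2n},\frac{N\delta^2}{64n^2}\right\}V(\bar{\mathbf z})\tag{11}$$

where

$$V(\bar{\mathbf z})=\|\mathbf A\bar{\mathbf z}-\mathbf b\|^2+\|\bar{\mathbf z}-\operatorname{sgn}\bar{\mathbf z}\|^2\ \ge\ \frac{\|\mathbf A\operatorname{sgn}\bar{\mathbf z}-\mathbf b\|^2}{1+\|\mathbf A\|^2}.\tag{12}$$

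*Proof:* The two laws differ only by a shift $\eta\mathbf x$ on coordinates of variance $\tau=n+1$. Hence their divergence is at most $\eta^2/2$, and $E_0(dP_{\mathbf x}/dP_0)^2\le e^{\eta^2}$. The Pinsker and Cauchy–Schwarz inequalities give (10).

The first block contributes $\lambda^2\|\mathbf A\bar{\mathbf z}-\mathbf b\|^2/\tau$ to (9). On a pair of Hadamard blocks, the two parts of $\mathbf u(\mathbf z)-\mathbf u$ differ by $\delta\mathbf F(\bar{\mathbf z}\circ\bar{\mathbf z}-\mathbf 1)$. Their squared norms therefore sum to at least $\delta^2n\|\bar{\mathbf z}\circ\bar{\mathbf z}-\mathbf 1\|^2/2$. Since $|z^2-1|\ge|z-\operatorname{sgn}z|$ and $\tau\le2n$, we obtain (11). The triangle and Cauchy–Schwarz inequalities give (12). □

To encode a 3-CNF formula, represent true by $+1$ and false by $-1$. For each clause with literals $\ell_1,\ell_2,\ell_3$, introduce two new unknowns and the equation

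$$\ell_1+\ell_2+\ell_3+s'+2s''=2.\tag{13}$$

This has exactly one solution $(s',s'')\in\{\pm1\}^2$ if the clause is satisfied, and none otherwise.

## V. Conclusion

We have shown that the combination of speed and ML accuracy obtained in [1] does not extend to unequal variances, under standard complexity assumptions. Under Gap-ETH, the polynomial-time loss is of order $\kappa^2K$ or $N\delta^2/\log N$ in the two regimes of Corollary 1, while the ML loss remains $O(K)$. The lower bounds carry over to any covariance model that contains (1).

Our bounds do not match in the intermediate range $\log N\ll\delta\sqrt N/\kappa\ll K$, where (4) gives a lower bound of order $\kappa\delta\sqrt N$. We also do not know whether a similar separation holds when $\mathbf H$, $\mathbf B$, and $\mathbf x$ are all drawn at random.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1(a), (b)

We work with the larger family of laws $Q=\mathcal N(\boldsymbol\mu,\operatorname{diag}\mathbf v)$, where

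$$\boldsymbol\mu\in\mathcal R(\mathbf H),\qquad\mathbf v=\nu\tau(\mathbf 1+\mathbf t),\qquad\nu>0,\qquad\mathbf t\in\mathcal T=\mathcal R(\mathbf B)\cap[0,1]^N.$$

It contains every $P_{\mathbf z}$, with $\nu\tau=1+\|\mathbf z\|^2$, and every $Q_{\mathbf z}=\mathcal N(\mathbf H\mathbf z,(1+\|\mathbf z\|^2)\mathbf I)$. Define $D(Q)$ and $\Delta(Q)$ as in (3) and (9), and put $\mathbf d=\mathbf H\mathbf x-\boldsymbol\mu$.

The ratios $u_i/v_i$ lie in $[1/(2\nu),2/\nu]$. We have $\varphi(\rho)\ge c(\rho-1)^2$ on $[1/8,8]$, $\varphi(\rho)\ge c$ on $(0,1/2]$, and $\varphi(\rho)\ge c\rho$ on $[2,\infty)$. Consequently,

$$D\ge\begin{cases}c\Delta^2,&1/4\le\nu\le4\\ c\big(N+\|\mathbf d\|^2/(\nu\tau)\big),&\nu>4\\ c\big(N+\|\mathbf d\|^2/\tau\big)/\nu,&\nu<1/4.\end{cases}\tag{14}$$

This proves the lower bound in Lemma 1. The upper bound follows from $\varphi(u/v)\le(u-v)^2/(uv)$. □

Let $\Lambda(Q)=\log(dP_{\mathbf x}/dQ)(\mathbf y)$.

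*Lemma 3:* If $N\ge C_0K$, then with probability at least $1-e^{-K}/100$, every $Q$ in the family satisfies

$$|\Lambda(Q)-D(Q)|\le D(Q)/2+CK.\tag{15}$$

*Proof:* Write $y_i=(\mathbf H\mathbf x)_i+\sqrt{u_i}\,g_i$ with $\mathbf g$ standard Gaussian. Then

$$\Lambda-D=\sum_i\frac{\sqrt{u_i}\,g_id_i}{v_i}+\frac12\sum_i(g_i^2-1)\frac{u_i-v_i}{v_i}.\tag{16}$$

We bound the second sum by chaining. Let $\|\mathbf f\|_*=\sqrt K\|\mathbf f\|+K\|\mathbf f\|_\infty$. For fixed $\mathbf f$ and $h\ge1$, Bernstein's inequality [14] gives

$$\Pr\Big\{\Big|\sum_i(g_i^2-1)f_i\Big|>Ch\|\mathbf f\|_*\Big\}\le2e^{-hK}.\tag{17}$$

Consider the elementwise quotients $\mathbf f/(\mathbf 1+\mathbf t)$ with $\mathbf f\in\mathcal S$, $\|\mathbf f\|_*\le1$, and $\mathbf t\in\mathcal T$. They lie in the unit ball of $\|\cdot\|_*$, and two of them are at distance at most $\|\mathbf f-\mathbf f'\|_*+\|\mathbf t-\mathbf t'\|_\infty$. Both parameters range over subsets of unit balls in dimension at most $K+1$. By the volume bound, the quotients therefore have a $2^{-j}$-net of size $e^{CjK}$ for every $j\ge1$. Take $\{\mathbf 0\}$ as the net at level zero.

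Each quotient is a sum of increments between successive nets. At level $j$ there are at most $e^{2CjK}$ possible increments, each of norm at most $3\cdot2^{-j}$. Apply (17) to all of them, with $h$ a large constant multiple of $j$. The total failure probability is at most $e^{-K}/200$. Since $\sum_jj2^{-j}$ converges, the sum in (17) is then bounded by a constant for all the quotients.

The same argument applies to the first sum in (16), using Gaussian tails, the norm $\sqrt K\|\mathbf f\|$, and the subspace $\mathcal R(\mathbf H)$. Since $\mathbf u-\mathbf v\in\mathcal S$, homogeneity gives

$$|\Lambda-D|\le\frac{C}{\nu\tau}\Big(\sqrt{\tau K}\|\mathbf d\|+\sqrt K\|\mathbf u-\mathbf v\|+K\|\mathbf u-\mathbf v\|_\infty\Big).$$

Now use (14) and $\|\mathbf u-\mathbf v\|_\infty\le2\tau\max\{1,\nu\}$. In the first two cases of (14), the right side is at most $C(\sqrt{KD}+K)$. In the third, it is at most $C\sqrt{K/N}\,D$. Both bounds imply (15) when $C_0$ is large. □

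The ML estimate exists because the likelihood is continuous and vanishes at infinity. It has $\Lambda\le0$, so (15) proves Theorem 1(a).

For (b), let $\mathbf z$ be the output of the line search, which maximizes the likelihood over the laws $Q_{\mathbf z}$ [1]. Then $\Lambda(Q_{\mathbf z})\le\Lambda(Q_{\mathbf x})$, and $D(Q_{\mathbf x})\le N\delta^2/4$. Two applications of (15) give $D(Q_{\mathbf z})\le C(K+N\delta^2)$.

Passing from $Q_{\mathbf z}$ to $P_{\mathbf z}$ does not increase the mean term in (3). It multiplies each variance ratio $\rho$ by some $\rho'\in[1/(1+\delta),1]$. Since $\varphi(\rho)\ge(1-\rho)^2/2$ for $\rho\le1$,

$$\varphi(\rho\rho')=\varphi(\rho)+\varphi(\rho')+(1-\rho)(1-\rho')\le2\varphi(\rho)+2\delta^2.$$

Hence $D(\mathbf z)\le2D(Q_{\mathbf z})+N\delta^2$, which proves (b). □

### B. Proof of Theorem 1(c), (d)

We first analyze the estimates in (6). The residual $\mathbf e$ is zero-mean Gaussian with covariance

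$$\boldsymbol\Sigma=(\mathbf I-\boldsymbol\Pi)\operatorname{diag}(\mathbf u)(\mathbf I-\boldsymbol\Pi).$$

Thus $\|\boldsymbol\Sigma\|\le2\tau$ and $|\Sigma_{ii}-u_i|\le4\tau\Pi_{ii}$. The covariance of $\mathbf e\circ\mathbf e$ is $2\boldsymbol\Sigma\circ\boldsymbol\Sigma$, whose norm is at most $8\tau^2$. Since $\mathbf u\in\mathcal S$ and $\sum_i\Pi_{ii}^2\le K$,

$$E\|\widehat{\mathbf u}-\mathbf u\|^2\le16\tau^2K+8\tau^2(K+1)\le32\tau^2K.$$

Also $E\|\widehat{\boldsymbol\mu}-\mathbf H\mathbf x\|^2\le2\tau K$. By Markov's inequality, with probability at least $0.99$,

$$\|\widehat{\boldsymbol\mu}-\mathbf H\mathbf x\|^2/\tau+\|\widehat{\mathbf u}-\mathbf u\|^2/\tau^2\le3400K.\tag{18}$$

Assume (18) from now on. The average entry of $\widehat{\mathbf u}$ is $\theta/2$, so $\tau\le\theta\le5\tau$ when $C_0$ is large. It follows that $(\mathbf x,\mathbf x\mathbf x^T)\in\mathcal C$, and that $\mathbf x\circ\mathbf x$ is feasible in (8).

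If $\mathbf X\succeq0$ and $\|\mathbf u[\mathbf X]-\widehat{\mathbf u}\|^2\le10^4K\theta^2$, the average entry of $\mathbf u[\mathbf X]$ is at least $\tau-C\tau\sqrt{K/N}\ge\tau/2$. Hence $1+\operatorname{tr}\mathbf X\ge\tau/4$. Every candidate of either algorithm has $\|\mathbf z\|^2=\operatorname{tr}\mathbf X$ for such an $\mathbf X$. Lemma 1 and (18) therefore give

$$D(\mathbf z)\le2\Delta(\mathbf z)^2\le C\big(K+\Psi(\mathbf z,\mathbf z\mathbf z^T)\big).\tag{19}$$

*Algorithm 2.* Feasibility of $\mathbf x\circ\mathbf x$ gives $\|\mathbf z-\mathbf a\|\le\|\mathbf x-\mathbf a\|$. Since $\mathbf H\mathbf a=\widehat{\boldsymbol\mu}$, we have $\|\mathbf H\mathbf z-\widehat{\boldsymbol\mu}\|\le\kappa\|\mathbf H\mathbf x-\widehat{\boldsymbol\mu}\|$. Together with (8), (18), and (19), this proves (d).

*The walk in Algorithm 1.* Whenever step 2 is taken, the bound on the duality gap and the feasibility of $(\mathbf x,\mathbf x\mathbf x^T)$ imply

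$$(\mathbf x-\mathbf a)^T\mathbf W(\mathbf x-\mathbf a)\ge\theta/k.$$

Thus $\boldsymbol\zeta^T(\mathbf x-\mathbf a)\ge\sqrt{\theta/k}$ with probability at least $0.15$. Since $E\|\boldsymbol\zeta\|^2=1$, we have $\|\boldsymbol\zeta\|^2\le20$ with probability at least $0.95$. Both events hold with conditional probability at least $0.1$, and then $\|\mathbf x-\mathbf a\|^2$ decreases by at least $\theta/(20k)$. Its initial value is less than $\theta$, so $20k$ consecutive such decreases are impossible. A trial therefore reaches step 3 with probability at least $10^{-20k}$.

*The rounding in Algorithm 1.* In step 3 we have $\|\boldsymbol\Gamma\|\le2\theta/k$, $E\boldsymbol\xi\boldsymbol\xi^T=\boldsymbol\Gamma$, and $\|\boldsymbol\xi\|^2=\operatorname{tr}\boldsymbol\Gamma$. The equation for $\omega$ is

$$(1-\omega^2)\|\boldsymbol\xi\|^2=2\omega\,\mathbf m^T\boldsymbol\xi.\tag{20}$$

If $\boldsymbol\xi\ne\mathbf 0$, its roots are real with product $-1$, so one lies in $[-1,1]$. If $\boldsymbol\xi=\mathbf 0$, any $\omega$ will do.

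Let $\mathbf B_i$ be the diagonal matrix formed from row $i$ of $\mathbf B$. Because the norm is matched exactly, $u_i(\mathbf z)-u_i[\mathbf X]=\delta\epsilon_i$, where

$$\epsilon_i=2\omega\,\mathbf m^T\mathbf B_i\boldsymbol\xi+\big(\boldsymbol\xi^T\mathbf B_i\boldsymbol\xi-\operatorname{tr}(\mathbf B_i\boldsymbol\Gamma)\big)-(1-\omega^2)\boldsymbol\xi^T\mathbf B_i\boldsymbol\xi.$$

By (20) and $0\preceq\mathbf B_i\preceq\mathbf I$, the last term has magnitude at most $2|\mathbf m^T\boldsymbol\xi|$. The first and last terms thus have second moments at most $4\|\boldsymbol\Gamma\|\|\mathbf m\|^2$. The middle term has second moment

$$2\sum_{j\ne l}\lambda_j\lambda_l(\mathbf q_j^T\mathbf B_i\mathbf q_l)^2\le2\|\boldsymbol\Gamma\|\operatorname{tr}\boldsymbol\Gamma.$$

Hence $E\epsilon_i^2\le24\|\boldsymbol\Gamma\|\operatorname{tr}\mathbf X\le48\theta^2/k$. We also have $\|\mathbf H\mathbf z-\widehat{\boldsymbol\mu}\|^2\le2\|\mathbf H\mathbf m-\widehat{\boldsymbol\mu}\|^2+2\|\mathbf H\boldsymbol\xi\|^2$. Therefore

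$$E\,\Psi(\mathbf z,\mathbf z\mathbf z^T)\le2\cdot10^4K+96N\delta^2/k.$$

By Markov's inequality, each trial produces a candidate within twice this bound with probability at least $10^{-20k}/2$. All trials fail with probability at most $e^{-5}$, and (19) proves (c).

Finally, the true parameter satisfies the trace and fitting constraints with slack. Adding a small multiple of $\mathbf I$ to $\mathbf x\mathbf x^T$, or of $\mathbf 1$ to $\mathbf x\circ\mathbf x$, shows that the bounded feasible sets contain balls whose radii have polynomial bit length. The ellipsoid method [15] therefore solves the convex programs to polynomially many bits in polynomial time. Errors at this precision affect only the constants above. □

### C. Proof of Theorem 2

Encode a Gap-3SAT formula by (13). Add unknowns constrained to equal one until their total number $n$ is a power of two, so that $q\le n\le10q$. The absolute row and column sums of $\mathbf A$ are bounded, so $\|\mathbf A\|\le\alpha$ for an integer constant $\alpha$. Choose the least $N$ with $k(N)\ge n$. For large formulas, $n\le k\le2n$.

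Use the construction of Section IV with $\lambda=\eta\kappa/(2\alpha)$. The eigenvalues of $\mathbf H^T\mathbf H$ lie between $\eta^2$ and $\eta^2(1+\kappa^2/4)$, so the condition number is at most $\kappa$.

Suppose that the formula is satisfiable, and let $\mathbf x$ encode a solution. If $\operatorname{sgn}\bar{\mathbf z}$ violates at least $\gamma q$ clauses, then $V(\bar{\mathbf z})\ge cn$ by (12). Lemmas 1 and 2 then give

$$D(\mathbf z)\ge c\min\{\eta^2\kappa^2,\;N\delta^2/n\}.\tag{21}$$

Suppose that, for all large $N$, an estimator has loss below the right side of (21) with probability greater than $0.1$ on all such instances. Run it on $O(e^{\eta^2})$ independent samples from $P_0$, stopping each run at its time bound. Accept if some output has signs that violate fewer than $\gamma q$ clauses. Negative instances of Gap-3SAT are never accepted. For a satisfiable formula, (10), applied with the estimator's random bits included, shows that each run accepts with probability at least $0.01e^{-\eta^2}$. The procedure therefore solves Gap-3SAT. The required Gaussian digits can be generated with polynomial overhead and negligible total variation error.

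For (a), take $\eta=\lfloor\sqrt{c_1n}\rfloor$ with $c_1>0$ small. Then (21) is at least a constant multiple of $\min\{\kappa^2k,N\delta^2/k\}$. The total time is $e^{c_1n}(2^{ck}N)^{O(1)}$, where $N\le e^{k/C}$ and $k\le20q$. This is less than $2^{c_0q}$ when $c_1$ and $c$ are small and $C$ is large, contradicting Gap-ETH.

For (b), take $\eta=1$. Now $N$ is polynomial in $q$, so the procedure runs in polynomial time and gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### D. Proof of Theorem 3

By the Valiant–Vazirani theorem [16], a randomized polynomial-time algorithm that finds the solution of every uniquely satisfiable 3-CNF formula implies $\mathrm{NP}=\mathrm{RP}$.

Take such a formula, encode it by (13), and fix one of its variables $s_j$. Add a set $J$ of new unknowns, each constrained to equal $s_j$. Choose their number so that the total $n$ is a power of two, is linear in the size of the formula, and satisfies $|J|\ge(1-\varepsilon/2)n$. The system has a unique sign solution $\mathbf x$. Each row of $\mathbf A$ has squared norm at most $14$, so $\|\mathbf A\|^2\le14n$.

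In Section IV, take

$$K=n,\qquad N=n^{\lceil5/\beta\rceil},\qquad\lambda=N,\qquad\eta=1/N$$

and let $\delta$ be the largest power of two not exceeding $N^{\beta-1/2}$. Then $N\delta^2\ge N^{2\beta}/4$ and $n\le N^{\beta/5}$.

We first bound the ML error. With probability at least $1-e^{-n}$, Lemma 3 gives $D(\widehat{\mathbf x}_{\rm ML})\le Cn$. For large $n$, Lemmas 1 and 2 then give

$$V(\widehat{\mathbf x}_{\rm ML})\le Cn^3/(N\delta^2)\le CN^{-7\beta/5}<1/(1+14n).$$

By (12), the integer vector $\mathbf A\operatorname{sgn}\widehat{\mathbf x}_{\rm ML}-\mathbf b$ vanishes. Uniqueness gives $\operatorname{sgn}\widehat{\mathbf x}_{\rm ML}=\mathbf x$, so the squared error is at most $CN^{-7\beta/5}$.

To control the remaining event, compare the likelihoods at $\widehat{\mathbf x}_{\rm ML}$ and $\mathbf x$. With $\mathbf g$ as in (16), this always gives

$$1+\|\widehat{\mathbf x}_{\rm ML}\|^2\le2\tau\exp(\|\mathbf g\|^2/N).$$

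Hence $E\|\widehat{\mathbf x}_{\rm ML}-\mathbf x\|^4\le Cn^2$. By Cauchy–Schwarz, the remaining event contributes at most $Cne^{-n/2}$ to the MSE. The second inequality in (5) follows for large $n$.

Now suppose that a polynomial-time estimator has MSE below $(1-\varepsilon)n$ on all sufficiently large instances of this form. Let $Z$ be the average of its coordinates in $J$, clipped to $[-1,1]$. Under $P_{\mathbf x}$,

$$1-2s_jEZ\le E(Z-s_j)^2\le\frac{(1-\varepsilon)n}{|J|}\le1-\frac\varepsilon2$$

so $s_jEZ\ge\varepsilon/4$. By (10), $s_jE_0Z\ge\varepsilon/4-1/N$. By Hoeffding's inequality, averaging $O(\varepsilon^{-2}\log n)$ independent runs on samples from $P_0$ recovers $s_j$ with failure probability at most $1/(10n)$. Repeating this for each variable finds the satisfying assignment in randomized polynomial time, contrary to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. □
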